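# Blind spots of semi-parametric goodness-of-fit testing for INAR models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-parametric goodness-of-fit test for INAR($p$) models of Faymonville, Jentsch and Weiß uses only the joint distribution of $p+1$ consecutive counts. For a Gaussian autoregression, this distribution cannot reveal an order larger than $p$. We show that for counts it does, with few exceptions. We consider a class of branching processes with immigration that contains INAR models of any finite order, with various thinning operators, as well as INGARCH models. In this class, we determine all processes whose $p+1$ consecutive values follow an INAR($p$) law. Besides the null model, there are two kinds: purely seasonal processes of period larger than $p$, and Poisson Alzaid–Al-Osh processes with at most one active lag up to $p$. We prove that the bootstrap test is consistent against all other members of the class, without assumptions on the misspecified estimator. We also show that the test statistic responds to omitted lags at the parametric rate.

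## 1 Introduction

Integer-valued autoregressive (INAR) processes carry the autoregressive idea over to counts. Extending the first-order model of McKenzie (1985) and Al-Osh and Alzaid (1987), Du and Li (1991) define the INAR($p$) process by
$$X_t=\alpha_1\circ X_{t-1}+\dots+\alpha_p\circ X_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z.\tag{1.1}$$
Here $\alpha\circ x$ is a $\mathrm{Bin}(x,\alpha)$ variable, all thinnings are independent, and the innovations are i.i.d. with distribution $G$ on $\mathbb N_0$. Alzaid and Al-Osh (1990) use the same recursion, but let the $p$ thinnings of one count be jointly multinomial. Below, INAR($p$) refers to the Du–Li version unless stated otherwise.

Meintanis and Karlis (2014) and Hudecová et al. (2015) use probability generating functions (pgfs) to test INAR models with a parametric innovation distribution. Faymonville, Jentsch and Weiß (2025), henceforth FJW, leave $G$ unspecified and test
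$$H_0^{\rm semi}:\ (X_t)\text{ is INAR}(p).$$
Their statistic $T_n$ compares two estimators of the joint pgf of $X_t,\dots,X_{t-p}$.

Theorem 2.8 of FJW gives consistency provided that the two population pgfs differ and that two central limit theorems hold under misspecification. Their Remark 2.9 notes that the pgfs differ for Markov alternatives of order $p$, and turns to longer windows for higher orders. Their Examples 2.10 and 2.12 consider an INAR(2) alternative to INAR(1), but assert rather than derive that the difference is non-zero. The consistency theorem of Hudecová et al. (2015) for the INAR(1) test concerns a wrong innovation distribution only. This leaves the following question.

> Which count autoregressions have $p+1$ consecutive values that are distributed exactly as in an INAR($p$) process?

The Gaussian analogue suggests that there are many. By the Yule–Walker equations, any $p+1$ consecutive values of a Gaussian AR($q$) process have the law of a Gaussian AR($p$) process. Moreover, the INAR($p$) class has an infinite-dimensional parameter with which to imitate an alternative.

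We answer the question for a large class of models, and the answer is the opposite of the Gaussian one. An INAR($q$) process with positive coefficients never imitates a lower order, whatever its innovation distribution. The counterpart of the Gaussian AR($q$) process is the Poisson Alzaid–Al-Osh process, and the imitation characterizes the Poisson law within that family. The result is thus in the spirit of the Darmois–Skitovich theorem (Kagan et al., 1973), whose cumulant argument we use in the last step. The main step is different. It shows that a large count caused by the remote past must leave a trace in the recent past.

Section 2 contains the classification, and Section 3 its consequences for power under fixed and local alternatives. Section 4 concludes. The proofs are collected in the Appendix.

## 2 Processes that are compatible with an INAR($p$) model

### 2.1 The test statistic and its population version

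Let $(X_t)$ be a strictly stationary count process. Put $Y_t=(X_{t-1},\dots,X_{t-p})$ and $g_p(\mathbf u)=E\prod_{j=0}^pu_j^{X_{t-j}}$. For $\theta=(\boldsymbol\beta,H)$, with $\boldsymbol\beta\in[0,1]^p$ and $H$ a distribution on $\mathbb N_0$ with pgf $h$, write
$$b_j(s)=1-\beta_j+\beta_js,\qquad P_\theta(\cdot\mid y)=H*\mathrm{Bin}(y_1,\beta_1)*\dots*\mathrm{Bin}(y_p,\beta_p).$$
We call $(X_t)$ **$p$-compatible** if, for some $\theta$,
$$g_p(\mathbf u)=h(u_0)\,g_p\big(1,u_1b_1(u_0),\dots,u_pb_p(u_0)\big),\qquad \mathbf u\in[0,1]^{p+1}.\tag{2.1}$$
Equivalently, the conditional law of $X_t$ given $Y_t$ is $P_\theta(\cdot\mid Y_t)$. This is the identity of Lemma 2.1 in FJW.

Given $X_1,\dots,X_n$, let $\widehat g_p$ be the empirical version of $g_p$. Let $\widehat\theta=(\widehat{\boldsymbol\alpha},\widehat G)$ be any maximizer of $\prod_{t=p+1}^nP_\theta(X_t\mid Y_t)$, as in Drost et al. (2009). Inserting $\widehat g_p$ and $\widehat\theta$ into the right-hand side of (2.1) gives $\widehat g_{p;H_0}$, and the FJW statistic is
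$$T_n=n\int_{[0,1]^{p+1}}(\widehat g_{p;H_0}-\widehat g_p)^2\,w\,d\mathbf u,\qquad w(\mathbf u)=(a+1)^{p+1}\prod_{j=0}^pu_j^a,\quad a\ge0.$$
We write $\Delta_p$ for the infimum over $\theta$ of the squared $L^2(w)$ distance between the two sides of (2.1).

### 2.2 The class of alternatives

Let $\xi=(\xi_1,\xi_2,\dots)$ be a random sequence in $\mathbb N_0$ whose entries may be dependent. Put
$$|\xi|=\sum_j\xi_j,\qquad \alpha_j=E\xi_j,\qquad A(z)=E\prod_jz_j^{\xi_j},\qquad S=\{j:\alpha_j>0\}.$$
We call $S$ the set of active lags.

At each time $t$, $\varepsilon_t\sim G$ immigrants are born, independently over $t$. Each individual carries an independent copy of $\xi$ and has $\xi_j$ children $j$ time units after its own birth. Let $X_t$ be the number of births at time $t$, so that
$$X_t=\varepsilon_t+\sum_{j\ge1}\sum_{i=1}^{X_{t-j}}\xi_j^{(t-j,i)}.\tag{2.2}$$
Denote the pgf of $G$ by $g_\varepsilon$ and the $j$th unit vector by $e_j$.

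**Assumption 1.** We have $0<G(0)<1$, $E\varepsilon_t<\infty$, $E|\xi|<1$, and $P(\xi=e_j)>0$ for all $j\in S$. In addition, one of the following holds.

- **(F)** $S$ is finite and $\{z:A(z)<\infty\}$ is open in $[0,\infty)^S$.
- **(I)** $g_\varepsilon(s)<\infty$ for some $s>1$, and $Es^{|\xi|}$ has radius of convergence $\rho>1$. If $\rho<\infty$, then $E(\rho^{\xi_j};|\xi|=\xi_j)=\infty$ for all $j\in S$.

The process has a finite mean. It is stationary and ergodic, being a shift-equivariant function of an i.i.d. sequence. Under (F), the innovations need no moment beyond the first.

**Example 2.1 (Standard models).** Condition (F) covers the following models.

- Independent Bernoulli variables $\xi_j$ give (1.1).
- Independent Poisson or geometric variables $\xi_j$ give generalized INAR models in the sense of Latour (1998).
- The case $|\xi|\le1$ gives the Alzaid–Al-Osh model.

Condition (I) covers the Poisson INAR($\infty$) model of Kirchner (2016), and hence the linear INGARCH model of Ferland et al. (2006). It also covers the negative binomial INGARCH model whose conditional variance is proportional to its conditional mean.

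### 2.3 Classification

**Theorem 2.2 (Compatible processes).** *Let $p\ge1$ and let $(X_t)$ follow (2.2) under Assumption 1. Then $(X_t)$ is $p$-compatible if and only if at least one of the following holds.*

*(a) $\xi_j=0$ for all $j>p$, and $\xi_1,\dots,\xi_p$ are independent Bernoulli variables.*

*(b) All active lags are multiples of some integer $d>p$.*

*(c) $|\xi|\le1$ almost surely, $G$ is a Poisson distribution, and at most one of $\alpha_1,\dots,\alpha_p$ is positive.*

The proof is given in Appendix A.1. Case (a) is the null model, with zero coefficients allowed. In case (b), any $p+1$ consecutive values are independent. Case (c) is the only imitation that involves dependence inside the window.

**Corollary 2.3 (Standard models).** *Suppose Assumption 1 holds.*

1. *An INAR($q$) process with positive coefficients is not $p$-compatible for any $p<q$.*
2. *An INGARCH process from Example 2.1 with $\alpha_1>0$ is not $p$-compatible for any $p$.*
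3. *An Alzaid–Al-Osh process with $\alpha_1,\alpha_2>0$ is $1$-compatible if and only if $G$ is Poisson. It is not $p$-compatible for any $p\ge2$.*

This follows by checking (a)–(c). In particular, the law of two consecutive observations separates the whole INAR(1) class from every INAR($q$) process with $q\ge2$ positive coefficients.

**Remark 2.4 (Higher-order test statistics).** FJW also test the INAR($p$) hypothesis on windows of length $m+1>p+1$. No fixed $m$ removes all exceptions. By (A.2) below, a Poisson Alzaid–Al-Osh process with $S=\{1,q\}$ is $m$-compatible, with $\boldsymbol\beta=(\alpha_1,0,\dots,0)$, for every $m<q$.

## 3 Power properties

### 3.1 Fixed alternatives and the bootstrap

FJW obtain critical values from the bootstrap of Jentsch and Weiß (2019). One simulates (1.1) with parameter $\widehat\theta$, starting from the rounded sample mean and discarding a burn-in period. One then refits the model and computes the statistic $T_n^*$. The test rejects at level $\gamma\in(0,1)$ if $T_n$ exceeds the empirical $(1-\gamma)$-quantile of $B$ such replicates.

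For a correctly specified model, this bootstrap is studied further by Faymonville and Jentsch (2025). Under an alternative, we need no convergence of $\widehat\theta$ at all.

**Theorem 3.1 (Fixed alternatives).** *Let $(X_t)$ be any strictly stationary and ergodic count process with finite mean.*

*(i) If it is $p$-compatible, then $T_n/n\to0$ almost surely.*

*(ii) Otherwise, $\liminf_nT_n/n\ge\Delta_p>0$ almost surely.*

*(iii) If $P(X_0>X_{-1}+\dots+X_{-p})>0$, then $P^*(T_n^*>\eta n)\to0$ almost surely for every $\eta>0$, where $P^*$ denotes probability given the data.*

*Under the conditions of (ii) and (iii), the rejection probability of the bootstrap test tends to one, for every $\gamma$ and every sequence $B=B_n\ge1$.*

The proof is given in Appendix A.2. Assumption 1 implies the condition in (iii), because $P(Y_0=0)>0$ and $P(\varepsilon_0>0)>0$. We therefore obtain the following.

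**Corollary 3.2 (Consistency).** *Under Assumption 1, the bootstrap test of order $p$ is consistent against every process (2.2) outside cases (a)–(c) of Theorem 2.2. In those three cases, $T_n/n\to0$ almost surely.*

### 3.2 Local alternatives

The proof of Theorem 2.2 uses tail behavior, so one might suspect that the discrepancy is extremely small. For omitted lags, however, it is of first order.

**Theorem 3.3 (Local INAR($q$) alternatives).** *Let $G$ have finite variance and $0<G(0)<1$. Let $\alpha_1,\dots,\alpha_p>0$ have sum less than one, and let $c_{p+1},\dots,c_q\ge0$ be not all zero. Let $X^\delta$ be the INAR($q$) process with innovation distribution $G$ and coefficients $(\alpha_1,\dots,\alpha_p,\delta c_{p+1},\dots,\delta c_q)$. There are constants $0<c<C$ such that, for all small $\delta>0$,*
$$c\,\delta^2\le\Delta_p(X^\delta)\le C\delta^2 .$$
*If the sample comes from $X^{\delta_n}$ with $\delta_n\to0$, then $\sqrt{T_n}\ge\sqrt{cn}\,\delta_n-O_P(1)$. In particular, $T_n\to\infty$ in probability whenever $\sqrt n\,\delta_n\to\infty$.*

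The proof is given in Appendix A.3.

**Example 3.4 (Poisson INAR(2) against INAR(1)).** Let $G=\mathrm{Poi}(\lambda)$ and $Q_y(s)=E(s^{X_0}\mid X_{-1}=y)$. Under $1$-compatibility, $Q_1/Q_0$ is affine in $s$. At $\alpha_2=0$ the process is reversible, so $E(X_{-2}\mid X_{-1}=y)=\alpha_1y+\lambda$. Expanding in $\alpha_2$ gives
$$Q_1(s)/Q_0(s)=1+\alpha_1(1+\alpha_2)(s-1)+\alpha_1^2\alpha_2(s-1)^2+o(\alpha_2).$$
The leading violation is thus $\alpha_1^2\alpha_2$. For the three designs in Table 4 of FJW, it equals $0.009$, $0.025$ and $0.075$. The powers reported there for $n=500$ and $a=5$ are $0.050$, $0.104$ and $0.525$. The test is consistent in all three designs, but longer windows remain valuable in finite samples.

## 4 Conclusion

Among the standard linear count autoregressions, only purely seasonal processes and certain Poisson Alzaid–Al-Osh processes can imitate an INAR($p$) model on $p+1$ consecutive values. Against all other alternatives in this class, the bootstrap test of lowest order is already consistent.

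Some points are not settled here. In the exceptional cases, we show that $T_n=o(n)$ but do not determine the limiting rejection probability. Theorem 3.3 concerns the statistic and not its bootstrap critical values. Finally, for infinitely many active lags, our proof needs an exponential moment of the innovations.

## Appendix A: Proofs

Throughout, $Y=Y_0$, $|y|$ is the sum of the entries of $y$, $0^0=1$ and $0\cdot\infty=0$. The *window* is the set of times $\{-p,\dots,-1\}$.

### A.1 Proof of Theorem 2.2

**Family representation.** A *family* consists of a founder and all its descendants. If $|\xi|\le1$, we call it a *line*. Let $\psi_k$ be the expected number of its members born $k$ time units after the founder, with $\psi_k=0$ for $k<0$. Then $\sum_k\psi_k<\infty$, and $\psi_k>0$ exactly when $k$ is a possibly empty sum of active lags.

For $\mathbf u\in[0,\infty)^{p+1}$, let $f_k(\mathbf u)$ be the joint pgf of the numbers of births at times $0,-1,\dots,-p$ in a family founded at time $-k$. Put $f_k=1$ for $k<0$ and $u_k=1$ for $k>p$. Then
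$$f_k=u_kA(f_{k-1},f_{k-2},\dots),\qquad g_p=\prod_{k\ge0}g_\varepsilon(f_k).\tag{A.1}$$
This is the usual cluster representation; see Kirchner (2016) for the Poisson case.

The product formula holds in $[0,\infty]$. To see this, restrict the expectation to the event that no immigrant before time $-n$ has a descendant born in $[-p,0]$. These events increase to an event of probability one, so monotone convergence applies. The same argument justifies the other products below.

At $\mathbf u=(1,0,\dots,0)$, each factor is at least $G(0)$, and $\sum_k(1-g_\varepsilon(f_k))\le E|Y|<\infty$. Hence $P(Y=0)>0$.

**Sufficiency.** Case (a) is immediate. In case (b), each family stays in one residue class modulo $d$, so $X_0$ is independent of $Y$.

Now suppose that $|\xi|\le1$ and that there is at most one active lag $j\le p$. Let $W$ be the number of immigrant lines with a birth at time $0$ and none in the window. All other individuals born at time $0$ are children of individuals born at time $-j$. The offspring of the latter affects neither $W$ nor $Y$. Thus, for any $G$,
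$$E(s^{X_0}\mid Y)=E(s^W\mid Y)\prod_{i=1}^p(1-\alpha_i+\alpha_is)^{X_{-i}}.\tag{A.2}$$
If $G$ is Poisson, the lines that meet the window are independent of those that avoid it, by Poisson splitting. So $W$ is independent of $Y$, and case (c) is compatible.

**Necessity.** Assume that (2.1) holds.

*Step 1. If $S\subseteq\{1,\dots,p\}$, then (a) holds.*

For $k>p$, $f_k$ is a function of $f_1,\dots,f_p$. So $g_p=g_\varepsilon(u_0)\Gamma(f_1,\dots,f_p)$, where $\Gamma$ is positive on $[0,1]^p$ and strictly increasing in each argument. On $\{Y=0\}$ we have $X_0=\varepsilon_0$, so $h=g_\varepsilon$. With $\tilde f_k=f_k(1,u_1b_1(u_0),\dots,u_pb_p(u_0))$, equation (2.1) becomes
$$\Gamma(f_1,\dots,f_p)=\Gamma(\tilde f_1,\dots,\tilde f_p).$$
For $1\le k\le p$, both $f_k$ and $\tilde f_k$ depend only on $u_0,\dots,u_k$ and vanish when $u_k=0$. Setting $u_{k+1}=\dots=u_p=0$, we obtain $f_k=\tilde f_k$ by induction on $k$. By (A.1),
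$$A(f_{k-1},\dots,f_1,u_0,1,\dots)=b_k(u_0)\,A(f_{k-1},\dots,f_1,1,1,\dots).$$
Since $A\ge P(\xi=0)>0$, the values of $(u_0,f_1,\dots,f_{k-1})$ cover an open set. So $\xi_k$ is Bernoulli and independent of $(\xi_1,\dots,\xi_{k-1})$, which proves (a).

From now on, we assume that there is an active lag $q>p$ and that $d=\gcd S\le p$. We must prove (c).

*Step 2. Removing the families that cannot meet the window.*

Let $I$ be the set of $k\ge0$ for which a family founded at time $-k$ almost surely has no birth in the window. This set is finite, because $d\le p$ and $\psi_k>0$ for all large multiples $k$ of $d$.

Write $X_0=U+Z$, where $U$ comes from the immigrants at the times $-k$, $k\in I$. Then $U$ is independent of $(Z,Y)$. Abbreviate $f_k(s,v)=f_k(s,v,\dots,v)$ and put
$$\Phi(s,v)=E(s^Zv^{|Y|})=\prod_{k\notin I}g_\varepsilon(f_k(s,v)),\qquad \kappa(s)=E(s^Z\mid Y=0)=\frac{\Phi(s,0)}{\Phi(1,0)}.$$
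Compatibility gives $E(s^U)E(s^Z\mid Y=y)=h(s)\prod_jb_j(s)^{y_j}$ on $(0,1]$. Dividing by the case $y=0$ yields $E(s^Z\mid Y=y)=\kappa(s)\prod_jb_j(s)^{y_j}$. This is an identity of distributions, so for all $s,v\ge0$,
$$\Phi(s,v)=\kappa(s)\,E\prod_{j=1}^p\{vb_j(s)\}^{X_{-j}}.\tag{A.3}$$
The product formula also gives
$$\kappa(s)\ge g_\varepsilon(f_k(s,0)),\qquad s\ge1,\ k\notin I.\tag{A.4}$$
Let $r\in[1,\infty]$ be the radius of convergence of $\kappa$.

*Step 3. If $P(|\xi|\ge2)>0$, then $r<\infty$ and $f_k(r,0)<\infty$ for all $k$.*

Choose $x$ with $|x|\ge2$ and $P(\xi=x)>0$. Select two of the children in $x$, at lags $i$ and $j$, possibly equal. Choose $m\ge1$ such that $(m-1)q$ is at least the largest lag in $x$. Prescribe the beginning of a family as follows.

- The founder has offspring $x$.
- The selected child at lag $i$ has a single child, at lag $j$. The selected child at lag $j$ has a single child, at lag $i$. The other children have none.
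- Each of the two grandchildren starts a chain of $m$ single births at lag $q$.

By Assumption 1, this event has probability $c>0$. It produces two individuals at time $L=i+j+mq$ after the founder, and all other prescribed births occur by time $L-q$. As $q>p$, it follows that
$$f_{k+L}\ge cf_k^2,\qquad k\ge0.$$
If $f_k(s,0)>1/c$ for some $k$, then $s>1$ and $f_{k+nL}(s,0)\to\infty$ as $n\to\infty$. So $\kappa(s)=\infty$ by (A.4). Since $f_0(s,0)=s$, we obtain $r\le1/c$. Letting $s\uparrow r$ gives $f_k(r,0)\le1/c$ for all $k$.

*Step 4. We have $r=\infty$.*

Suppose that $r<\infty$. We first check that each $f_k(\cdot,0)$ is finite, and hence continuous, near $r$. Under (I), we also check that $f_k(r,0)<\rho$.

Both statements are clear if $|\xi|\le1$. Otherwise, all $f_k(r,0)$ are finite by Step 3. Under (F), the claim then follows from (A.1) by induction, because the domain of $A$ is open. Under (I), $f_k(r,0)\ge\rho$ would give
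$$f_{k+q}(r,0)\ge E(\rho^{\xi_q};|\xi|=\xi_q)=\infty .$$
So $f_k(r,0)<\rho$ for all $k$, and the same induction applies.

Fix $v=1/r$. Since $vb_j(s)\le1$ for $s\le r$, equation (A.3) gives
$$\Phi(s,v)\le\kappa(s)<\infty,\qquad s<r.\tag{A.5}$$
We will show that lowering $v$ to $0$ allows $s$ to be raised beyond $r$.

Let $J_0=\max(I\cup\{p\})$ and $J>J_0$. Write $Z=Z'+Z''$, where $Z''$ counts those individuals in $Z$ whose line of descent jumps directly from a time before $-J$ into $[-J_0,0]$. Then
$$\Phi_J(s',s'',v'):=E\big(s'^{\,Z'}s''^{\,Z''}v'^{\,|Y|}\big)=\prod_{k\notin I}g_\varepsilon(F_k).$$
Here $F_k=f_k(s',v')$ for $k\le J$, while for $k>J$,
$$F_k=A\big(F_{k-1},\dots,F_{J_0+1},f_{J_0}(s'',v'),\dots,f_0(s'',v'),1,1,\dots\big).\tag{A.6}$$

(4a) *There are $J$ and $M>r$ with $\Phi_J(1,M,0)<\infty$.* Under (F), take $J=J_0+\max S$, so that $Z''=0$.

Under (I), take $M>r$ so close to $r$ that $M'=\max\{1,f_0(M,0),\dots,f_{J_0}(M,0)\}<\rho$. Take $\tau>1$ such that
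$$g_\varepsilon(\tau)<\infty,\qquad \tau M'<\rho,\qquad \lambda:=E(|\xi|\tau^{|\xi|})<1.$$
For $k>J_0$, put $\eta_k=E\{(\xi_{k-J_0}+\dots+\xi_k)(\tau M')^{|\xi|}\}$. These numbers are summable, so we can choose $J$ with $\sum_{k>J}\eta_k\le(1-\lambda)(\tau-1)$.

Let $x_k=(F_k-1)^+$, evaluated at $(1,M,0)$, and note that $x_k=0$ for $k\le J$. If $k>J$ and $x_i\le\tau-1$ for all $i<k$, then telescoping the product in (A.6) gives
$$x_k\le\sum_jE(\xi_j\tau^{|\xi|})\,x_{k-j}+\eta_k .$$
By induction on $n$,
$$\sum_{k\le n}x_k\le\lambda\sum_{k<n}x_k+(1-\lambda)(\tau-1)\le\tau-1 .$$
Since $g_\varepsilon$ is convex and finite on $[1,\tau]$, we get $\prod_kg_\varepsilon(1+x_k)<\infty$. This proves (4a), and we fix these $J$ and $M$.

(4b) *There is $s_1>r$ with $\Phi_J(s_1,s,0)<\infty$ for all $s<r$.* For $k\notin I$, the family meets the window with positive probability, so $f_k(r,0)<f_k(r,v)$. By continuity on the left-hand side and monotone convergence on the right-hand side, there are $s_0<r<s_1$ with
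$$f_k(s_1,0)\le f_k(s_0,v)\qquad\text{for all }k\le J,\ k\notin I.$$
Let $s\in[s_0,r)$. As $A$ is nondecreasing, (A.1), (A.6) and induction give $F_k(s_1,s,0)\le f_k(s,v)$ for all $k\notin I$. Hence $\Phi_J(s_1,s,0)\le\Phi(s,v)$, which is finite by (A.5). This proves (4b).

By Hölder's inequality, (4a) and (4b) imply
$$\Phi_J(s_1^{1-t},s^{1-t}M^t,0)<\infty,\qquad t\in(0,1),\ s<r.$$
Choose $t$ so small that $s_1^{1-t}>r$, and then $s$ so close to $r$ that $s^{1-t}M^t>r$. Then $\kappa$ is finite at a point beyond $r$, a contradiction. Therefore $r=\infty$.

Steps 3 and 4 together show that $|\xi|\le1$. Moreover, $f_{nq}(s,0)\ge\alpha_q^ns$, and $nq\notin I$ for large $n$. By (A.4), $g_\varepsilon$ is entire. So is the marginal pgf
$$\pi(s)=Es^{X_0}=\prod_{k\ge0}g_\varepsilon(1+\psi_k(s-1)).$$

*Step 5. We have $\beta_j=\alpha_j$ for all $j\le p$, and at most one of these numbers is positive.*

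For each $j\le p$, $P(Y=xe_j)>0$ for arbitrarily large $x$. Indeed, immigrants at the times $-j,-j-q,\dots,-j-nq$ can all reach time $-j$ by steps of length $q$ and end there, while all other lines avoid the window. In particular, $X_0$ is unbounded.

(5a) *At most one $\beta_j$ is positive.* Start with $\tilde Y_0$ distributed as $Y$ and run (1.1) forward with parameter $(\boldsymbol\beta,H)$. By compatibility and stationarity, every $\tilde X_t$ has pgf $\pi$.

Suppose that $c=\beta_i\beta_j>0$ with $i\ne j$. Counting grandchildren along the lag sequences $(i,j)$ and $(j,i)$ shows that $\tilde X_{i+j}$ dominates a $\mathrm{Bin}(2\tilde X_0,c)$ variable. So $\pi(s)\ge\pi((1-c+cs)^2)$ for $s\ge1$. This fails for large $s$, because $\pi$ is finite and strictly increasing.

(5b) *If $j\le p$ and $\alpha_j>0$, then $\beta_j=\alpha_j/(1-\alpha_1-\dots-\alpha_{j-1})$.* Set $u_0=s$, $u_j=v$, and the other $u_i$, $i\le p$, to zero. Then $f_j=v\ell(s)$ with $\ell(s)=1-\alpha_1-\dots-\alpha_j+\alpha_js$.

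Conditioning on the first birth of a line in $[-p,0]$ shows that each $f_k$ is affine in $(s,f_j)$. The coefficients of $f_k-1$ are $O(\psi_k+\dots+\psi_{k-p})$, hence summable. So $g_p=\sum_x\Psi_x(s)f_j^x$ with entire functions $\Psi_x$. Comparing the coefficients of $v^x$ in (2.1) gives
$$P(Y=xe_j)\,h(s)\,b_j(s)^x=\Psi_x(s)\,\ell(s)^x .$$
The case $x=0$ shows that $h$ is entire. At the root of $\ell$, the right-hand side vanishes to order at least $x$, while $h$ vanishes to finite order. As $x$ can be arbitrarily large, $b_j$ has the same root as $\ell$. This proves (5b).

(5c) *If $\alpha_1=\dots=\alpha_p=0$, then $\boldsymbol\beta=0$.* Suppose that $\beta_j>0$. A line has a birth at no more than one of the times $0$ and $-j$. So for $s\ge1$, compatibility gives
$$\pi(\beta_js^2)\le Es^{X_0+X_{-j}}=\prod_kg_\varepsilon\big(1+(\psi_k+\psi_{k-j})(s-1)\big)\le\pi(2s)^2 .$$
For the last inequality, bound each factor by $g_\varepsilon(1+2\psi_k(s-1))\,g_\varepsilon(1+2\psi_{k-j}(s-1))$.

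With $\tilde\pi(t)=\pi(4t/\beta_j)$, we obtain $\tilde\pi(t^2)\le\tilde\pi(t)^2$ for $t\ge1$. Hence $\tilde\pi(2^{2^n})\le\tilde\pi(2)^{2^n}$ for all $n$. This forces $2^x\le\tilde\pi(2)$ whenever $P(X_0=x)>0$, contradicting the unboundedness of $X_0$.

By (5a) and (5b), there is at most one active lag $j\le p$. If there is one, then $\beta_j=\alpha_j$ and all other $\beta_i$ vanish. If there is none, (5c) applies.

*Step 6. The distribution $G$ is Poisson.*

By Step 5 and (A.2), $W$ is independent of $Y$, and hence of $X_{-d}$. Let $\chi_k\le\psi_k$ be the probability that a line founded at time $-k$ is counted in $W$. No line contributes to both $W$ and $X_{-d}$. With $K(x)=\log g_\varepsilon(1+x)$, we therefore have, near $(1,1)$,
$$\log E(s^Wv^{X_{-d}})=\sum_{k\ge0}K\big(\chi_k(s-1)+\psi_{k-d}(v-1)\big).$$
By independence, all mixed derivatives vanish at $(1,1)$. Thus
$$K^{(m)}(0)\sum_k\chi_k\psi_{k-d}^{m-1}=0,\qquad m\ge2.$$
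The sum is positive, because $\chi_k\ge\alpha_q\psi_{k-q}$ and $\psi_{k-q}\psi_{k-d}>0$ for all large multiples $k$ of $d$. So $K$ is linear and $G$ is Poisson. This proves (c). $\square$

### A.2 Proof of Theorem 3.1

**Proof of (ii).** The pgfs of sub-probability distributions on $\mathbb N_0$ form a sequentially compact set under pointwise convergence on $[0,1)$. If $\Delta_p=0$, dominated convergence therefore gives (2.1) on $[0,1)^{p+1}$ for some $\boldsymbol\beta$ and some sub-probability distribution $H$. Letting $\mathbf u\to(1,\dots,1)$ shows that $H$ has mass one. So $\Delta_p>0$ for an incompatible process.

By the ergodic theorem and Scheffé's lemma, $\sup|\widehat g_p-g_p|\to0$ almost surely. Now (ii) follows from
$$\sqrt{T_n/n}\ge\sqrt{\Delta_p}-2\sup|\widehat g_p-g_p|.$$

**A deviance bound.** Put $N=n-p$. Let $\widehat\mu$ be the empirical distribution of $Y_t$, and $\widehat P(\cdot\mid y)$ the empirical conditional distribution of $X_t$. Define
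$$D_n(\theta)=\sum_{t=p+1}^n\log\frac{\widehat P(X_t\mid Y_t)}{P_\theta(X_t\mid Y_t)} .$$
The difference $\widehat g_{p;H_0}(\mathbf u)-\widehat g_p(\mathbf u)$ is the integral of a $[0,1]$-valued function against $\widehat\mu\otimes P_{\widehat\theta}-\widehat\mu\otimes\widehat P$. Pinsker's inequality and the definition of $\widehat\theta$ give, for every sample and every $\theta$,
$$\frac{T_n}{n}\le\frac{D_n(\widehat\theta)}{2N}\le\frac{D_n(\theta)}{2N}.\tag{A.7}$$

**Proof of (i).** Take $\theta$ from (2.1). With $\mathrm{Ent}$ denoting Shannon entropy,
$$\frac{D_n(\theta)}N=-\frac1N\sum_t\log P_\theta(X_t\mid Y_t)-\sum_y\widehat\mu(y)\,\mathrm{Ent}\big(\widehat P(\cdot\mid y)\big).$$
The first term converges almost surely to $\mathrm{Ent}(X_0\mid Y)$, which is finite because $EX_0<\infty$. By Fatou's lemma, the lower limit of the last sum is at least $\mathrm{Ent}(X_0\mid Y)$. So $D_n(\theta)/N\to0$, and (A.7) gives (i).

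**Proof of (iii).** We first bound the mean of the bootstrap process. The distribution $\widehat G$ has finite support, since mass above $\max_tX_t$ does not contribute to the likelihood. Let $\widehat m$ be its mean.

For $z>0$, replace $\widehat G(k)$ by a constant multiple of $\widehat G(k)z^k$, and replace $\widehat\alpha_j$ by $\widehat\alpha_jz/(1-\widehat\alpha_j+\widehat\alpha_jz)$. This tilts each conditional distribution exponentially. The derivative of the log-likelihood at $z=1$ must vanish, which gives
$$\sum_tX_t=N\widehat m+\sum_{j=1}^p\widehat\alpha_j\sum_tX_{t-j}.$$
Tilting $\widehat G$ alone gives
$$N\widehat m=\sum_tE_{\widehat\theta}(\varepsilon_t\mid X_t,Y_t)\ge\sum_t(X_t-|Y_t|)^+ .$$
By assumption, $E(X_0-|Y|)^+>0$. So the ergodic theorem yields a constant $c>0$ such that, almost surely for large $n$, we have $\widehat m\le2EX_0$ and $\sum_j\widehat\alpha_j\le1-c$. Induction on $t$ then gives $E^*X_t^*\le C$ for all $t$, with a constant $C$.

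Next we use the method of types (Csiszár, 1998). Consider the table of frequencies of the vectors $(X_t^*,Y_t^*)$. On the event $\sum_{t\le n}X_t^*\le Ln$, this table is a multiset of vectors $x\in\mathbb N_0^{p+1}$ with $\sum(1+|x|)\le L'n$, where $L'=1+(p+1)L$. For every $\lambda>0$, the number of such multisets is at most
$$e^{\lambda L'n}\prod_{x\in\mathbb N_0^{p+1}}\big(1-e^{-\lambda(1+|x|)}\big)^{-1}.$$
The product is finite and $\lambda$ is arbitrary, so this number is $e^{o(n)}$.

Condition on the first $p$ bootstrap values, and let $D_n^*$ be the deviance of the bootstrap sample. A path with a given table has probability $e^{-D_n^*(\widehat\theta)}$ times its probability under the empirical kernel of that table. Summing over paths shows that the table has probability at most $e^{-D_n^*(\widehat\theta)}$. Applying (A.7) to the bootstrap sample with $\theta=\widehat\theta$ gives
$$P^*(T_n^*>\eta n)\le C/L+e^{o(n)-2\eta N}.$$
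Letting first $n$ and then $L$ tend to infinity proves (iii).

Finally, take $\eta=\Delta_p/2$. The empirical $(1-\gamma)$-quantile exceeds $\eta n$ only if a fraction at least $\gamma$ of the replicates does. By Markov's inequality, this has conditional probability at most $P^*(T_n^*>\eta n)/\gamma$, which tends to zero. Together with (ii) and dominated convergence, this proves consistency. $\square$

### A.3 Proof of Theorem 3.3

Couple the processes monotonically for $\delta\in[0,\delta_0]$, with $\delta_0$ small. Then $X_t^\delta\downarrow X_t^0$ as $\delta\downarrow0$, and $X_t^{\delta_0}$ is square integrable. Write $Y^\delta$ for the window values of $X^\delta$, and $g_p^\delta$ for its joint pgf. Put
$$\Gamma_\delta(z)=E\prod_{j=1}^pz_j^{X^\delta_{-j}},\qquad R=\sum_{i>p}c_iX^0_{-i},\qquad \Lambda(z)=E\Big(R\prod_{j=1}^pz_j^{X^0_{-j}}\Big).$$
Let $b_j^0(s)=1-\alpha_j+\alpha_js$. For $v\in[0,1]^p$, let $vb$ and $vb^0$ be the vectors with entries $v_jb_j(s)$ and $v_jb_j^0(s)$. Conditioning on $X^\delta_{-1},\dots,X^\delta_{-q}$ and expanding $\prod_{i>p}(1+\delta c_i(s-1))^{X^\delta_{-i}}$ gives, uniformly on $[0,1]^{p+1}$,
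$$g_p^\delta(s,v)=g_\varepsilon(s)\big\{\Gamma_\delta(vb^0)+\delta(s-1)\Lambda(vb^0)+o(\delta)\big\}.\tag{A.8}$$
Taking $\theta=((\alpha_1,\dots,\alpha_p),G)$ proves the upper bound.

**Lower bound.** Let $\|\cdot\|$ be the $L^2(w)$ norm restricted to $s\in[1/2,1]$. We show that, for some $c>0$ and all small $\delta$,
$$\inf_\theta\|h\,\Gamma_\delta(vb)-g_p^\delta\|^2\ge c\,\delta^2 .\tag{A.9}$$
Suppose instead that the norm is $o(\delta)$ along a sequence $\delta\to0$, with parameters $\theta$ depending on $\delta$. Both $g_\varepsilon$ and $\Gamma_\delta$ are bounded away from zero. So
$$\Theta_\delta=\frac{g_p^\delta(s,v)}{g_\varepsilon(s)\Gamma_\delta(vb)}$$
is within $o(\delta)$ of the closed subspace of functions of $s$ alone.

Fix $x_0\ge1$ with $G(x_0)>0$, and note that $P(Y^0=x_0e_j)>0$ for all $j\le p$. At any limit point of $\boldsymbol\beta$, the ratio $\Gamma_0(vb^0)/\Gamma_0(vb)$ does not depend on $v$. It therefore equals its value $1$ at $v=0$. Comparing the coefficients of $v_j^{x_0}$ shows that $\beta_j\to\alpha_j$.

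Put $t=\delta+\sum_j|\beta_j-\alpha_j|$. Pass to a subsequence along which $\delta/t\to\sigma$ and $(\beta_j-\alpha_j)/t\to\tau_j$, so that $\sigma+\sum_j|\tau_j|=1$. The first derivatives of $\Gamma_\delta$ converge uniformly to those of $\Gamma_0$. With (A.8), this gives $\Theta_\delta=1+t(s-1)\Xi+o(t)$ uniformly, where
$$\Xi=\frac{\sigma\Lambda(vb^0)-\sum_j\tau_jv_j(\partial_j\Gamma_0)(vb^0)}{\Gamma_0(vb^0)} .$$
So $\Xi$ is a function of $s$ alone. Multiplying by the denominator and comparing coefficients in $v$, we obtain
$$\sigma E(R\mid Y^0=y)-\sum_j\frac{\tau_jy_j}{b_j^0(s)}=\Xi(s)$$
for all $y$ in the support of $Y^0$.

Taking $y=0$ shows that $\Xi$ is constant. Taking $y=x_0e_j$ then gives $\tau_j=0$, because $\alpha_j>0$. Hence $\sigma=1$ and $E(R\mid Y^0)$ is constant. But $X^0$ has the autocorrelations of an AR($p$) process with positive coefficients, and these are all positive. So $\mathrm{Cov}(R,X^0_{-p})>0$, a contradiction. This proves (A.9).

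**The test statistic.** Let $V_\tau$ be the total size of the families of the immigrants at time $\tau$, and let $C_\tau$ count their members born in $[1,n]$. By stationarity,
$$\sum_\tau EC_\tau^2\le\sum_\tau E(C_\tau V_\tau)=nEV_0^2,$$
and $EV_0^2$ is bounded for $\delta\le\delta_0$.

Replace these immigrants and their families by an independent copy, with corresponding count $C_\tau'$. This changes at most $(p+1)(C_\tau+C_\tau')$ summands of $(n-p)\widehat g_p(\mathbf u)$, each by at most one. The Efron–Stein inequality (Efron and Stein, 1981) bounds the variance by half the sum of the expected squared changes. Hence
$$E\big(\widehat g_p(\mathbf u)-g_p^\delta(\mathbf u)\big)^2=O(1/n),$$
uniformly in $\mathbf u\in[0,1]^{p+1}$ and $\delta\le\delta_0$.

Put $\widehat\Gamma=\widehat g_p(1,\cdot)$ and $\widehat b_j(s)=1-\widehat\alpha_j+\widehat\alpha_js$. By (A.9) and the triangle inequality,
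$$\sqrt{T_n/n}\ge\sqrt c\,\delta_n-\|\widehat g_p-g_p^{\delta_n}\|-\|(\widehat\Gamma-\Gamma_{\delta_n})(v\widehat b)\| .$$
The first norm is $O_P(n^{-1/2})$. In the second, substitute $z_j=v_j\widehat b_j(s)$ and use $\widehat b_j(s)\ge s\ge1/2$. This bounds it by $2^{p(a+1)/2}$ times the $L^2(w)$ norm of $\widehat\Gamma-\Gamma_{\delta_n}$, which is also $O_P(n^{-1/2})$. The theorem follows. $\square$
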